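# A SHORT PROOF OF THE INAPPROXIMABILITY OF THE SHORTEST PATH IMPROVEMENT PROBLEM UNDER THE HAMMING DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Guan, Wang, He and Sackey proved that, for some constant $\delta>0$, it is NP-hard to approximate the shortest path improvement problem under the sum-type Hamming distance within a ratio of $\delta\ln|V|$, even with unit costs and zero lower bounds. We give a short proof from the same hardness theorem for Set-Cover. Their procedure for normalizing a feasible solution is replaced by one observation about the last two edges of a path. The proof needs only bipartite networks with unit lengths, a single source and distance bounds equal to 1.

**Key words:** *shortest path improvement problem, Hamming distance, inapproximability, Set-Cover*

**Mathematics Subject Classification:** *68Q25, 90B10*

## 1 Introduction

When the shortest paths of a network are too long, one may pay to shorten some of its edges. Under the Hamming distance, each shortened edge has a fixed price, whatever the amount of the reduction.

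Formally, let $G=(V,E,w,l,c)$ be a connected undirected network in which each edge $e$ has a length $w(e)$, a lower bound $l(e)$ with $0\le l(e)\le w(e)$, and a cost $c(e)\ge 0$. Source-terminal pairs $(f_k,t_k)$ and bounds $d_k$ are given for $k=1,\dots,r$. Write $d_{w'}(u,v)$ for the distance from $u$ to $v$ under a length vector $w'$, and call $e$ *modified* if $w'(e)\ne w(e)$. The shortest path improvement problem under the sum-type Hamming distance (**SPIH**) is

$$
\begin{array}{lll}
\min & \operatorname{cost}(w')=\sum\limits_{e\text{ modified}} c(e) & \\
\text{s.t.} & d_{w'}(f_k,t_k)\le d_k, & k=1,\dots,r,\\
& l(e)\le w'(e)\le w(e), & e\in E.
\end{array}\tag{1.1}
$$

Zhang, Zhang and Qi [8] showed that **SPIH** is strongly NP-hard. Logarithmic inapproximability was proved by Zhang, Yang and Cai [9] for reducing the distances from one vertex under the $l_1$ and weighted $l_2$ norms, and by Zhang, Zhang and He [7] for center location improvement under the sum-type Hamming distance. Dodis and Khanna [2] gave logarithmic lower bounds for the related problem of adding edges. Golovach et al. [3] used Hitting Set to show the hardness of reducing the diameter by edge contractions, which act on distances like setting lengths to zero.

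The closest work is that of Zhang, Guan, Wang, He and Sackey [6]. Their main result, Theorem 2.13, says that approximating **SPIH** within a ratio of $O(\log|V|)$ is NP-hard even if $c\equiv1$ and $l\equiv0$. As in the Set-Cover theorem from which it is derived, this means a ratio of $\delta\ln|V|$ for some constant $\delta>0$. Most of their proof is spent on extracting a cover from a feasible solution. An iterative algorithm moves the modifications onto the edges at one central vertex. A case analysis and two inductions then show that it preserves feasibility and does not raise the cost.

In this paper we show that the modifications need not be moved: the subsets that touch a modified edge already form a cover. Our network is that of [6] with its pendant sources deleted, and the passage from covers to feasible solutions is also theirs. The contribution is the argument for the converse, Theorem 2.3 below. The only external result needed for the main theorem is the hardness of Set-Cover, which [6] also uses.

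Section 2 contains the reduction and the proof, and Section 3 concludes.

## 2 Inapproximability of the SPIH Problem

### 2.1 A reduction from Set-Cover to SPIH

An instance $I$ of Set-Cover consists of a set $T=\{t_1,\dots,t_n\}$ and subsets $S_1,\dots,S_m$ whose union is $T$. A *cover* is a subfamily whose union is $T$, and a smallest cover is sought. An algorithm has *ratio* $\rho$ if it runs in polynomial time and returns a feasible solution of value at most $\rho$ times the optimum. Logarithmic ratios refer, as usual, to all sufficiently large instances.

**Lemma 2.1** (Raz and Safra [5]). *There are constants $\gamma>0$ and $a\ge1$ such that it is NP-hard to approximate Set-Cover within a ratio of $\gamma\ln n$ on instances with $m\le n^a$.*

From $I$ we build an instance $\tau(I)$ of **SPIH** in polynomial time.

1. The vertices are a source $s$, the *subset vertices* $S_1,\dots,S_m$, and the elements $t_1,\dots,t_n$.
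2. Each $S_j$ is joined to $s$ and to every $t_i\in S_j$.
3. Every edge has $w(e)=1$, $l(e)=0$ and $c(e)=1$. The pairs are $(s,t_i)$ for $i=1,\dots,n$, each with bound 1.

The network is connected, and **every edge has exactly one subset vertex as an end**. The cost of a solution is the number of edges it modifies.

### 2.2 Proof of inapproximability

**Theorem 2.2.** *Every cover $\mathcal C$ of $I$ yields a feasible solution of $\tau(I)$ of cost $|\mathcal C|$.*

*Proof.* Give length 0 to the edges $(s,S_j)$ with $S_j\in\mathcal C$, and leave the other edges unchanged. Each $t_i$ lies in some $S_j\in\mathcal C$, and the path $(s,S_j,t_i)$ has length 1. □

**Theorem 2.3.** *Let $w'$ be a feasible solution of $\tau(I)$, and let $\mathcal C$ consist of the subsets $S_j$ incident with a modified edge. Then $\mathcal C$ is a cover and $|\mathcal C|\le\operatorname{cost}(w')$.*

*Proof.* Each modified edge is incident with exactly one subset vertex, so $|\mathcal C|\le\operatorname{cost}(w')$.

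Fix $t_i$ and take a path from $s$ to $t_i$ of length at most 1 under $w'$. The vertex before $t_i$ is a subset $S_j$ containing $t_i$. Since $S_j\ne s$, the path uses two edges at $S_j$. If neither were modified, its length would be at least 2. Hence $S_j\in\mathcal C$, and $t_i$ is covered. □

The main theorem follows.

**Theorem 2.4.** *There is a constant $\delta>0$ such that it is NP-hard to approximate **SPIH** within a ratio of $\delta\ln|V|$, even if $c(e)=1$ and $l(e)=0$ for every edge. This remains true when, in addition, the network is bipartite, all lengths and distance bounds equal 1, and all pairs have the same source.*

*Proof.* By Theorems 2.2 and 2.3, $I$ and $\tau(I)$ have the same optimal value, and any feasible solution of $\tau(I)$ gives, in polynomial time, a cover of size at most its cost. Take $\gamma$ and $a$ from Lemma 2.1 and put $\delta=\gamma/(a+2)$. For $n\ge2$ and $m\le n^a$ we have $|V|=n+m+1\le n^{a+2}$, so $\delta\ln|V|\le\gamma\ln n$. An algorithm of ratio $\delta\ln|V|$ for the instances $\tau(I)$ therefore gives one of ratio $\gamma\ln n$ for Set-Cover, and Lemma 2.1 applies. □

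The next two remarks are not needed for the proof.

**Remark 2.5.** The argument also applies to the exact instances of [6]. There each $t_i$ has its own source $f_i$, joined only to $s$ by an edge with $w=c=1$ and $l=0$, and the bounds are 2. On a path from $f_i$ to $t_i$ of length at most 2, the first edge and the last two are distinct, so one of these three is modified. Define $\mathcal C$ as in Theorem 2.3, and for each modified edge $(f_i,s)$ add one subset containing $t_i$. The result is a cover of size at most $\operatorname{cost}(w')$. This proves Theorem 2.11 of [6] without its Algorithm A, Lemmas 2.6–2.9 or Theorem 2.10.

**Remark 2.6.** Dinur and Steurer [1, Corollary 1.5] proved that, for every $\alpha>0$, it is NP-hard to approximate Set-Cover within $(1-\alpha)\ln N$, where $N$ is the size of the instance. Since $|V|\le N+1$, using this in place of Lemma 2.1 gives Theorem 2.4 for every fixed $\delta\in(0,1)$. Unless P = NP, neither the instances $\tau(I)$ nor those of [6] can give a constant above 1, because the greedy algorithm for Set-Cover [4] yields the ratio $1+\ln n$ on both.

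## 3 Conclusions

The logarithmic inapproximability of **SPIH** follows from two facts about the reduction: each edge meets exactly one subset vertex, and a feasible path cannot pass through a subset vertex without using a modified edge there. We have not addressed the question, raised in [6], of which approximation ratios are achievable on general instances.
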